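\documentclass[runningheads,11pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\AtEndEnvironment{proof}{\qed}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\SWM}{\textsc{SWM}}

\begin{document}

\title{When Welfare Maximization Is Strategyproof in Participatory Budgeting With Funding Constraints and Project Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strategyproof Welfare Maximization With Project Interactions}
\institute{}
\maketitle

\begin{abstract}
Goyal, Sarmasarkar, and Goel introduced a participatory budgeting (PB) mechanism that maximizes social welfare in the presence of project interactions. For unit costs, 1-laminar funding constraints, and no complements, they showed that truthful voting is a Nash equilibrium if the voters agree on which projects are substitutes and on how to rank them. We replace this sufficient condition by a characterization. Fix any family of valid outcomes and any domain of monotone utilities that contains the feasible approval votes for at most two projects. Suppose that the maximal outcomes are the bases of a matroid, that swapping one project for another changes each utility by $-1$, $0$, or $1$, and that the sum of any two utilities is M-concave on the maximal outcomes. Then welfare maximization with priority tie-breaking is strategyproof. If any of these conditions fails, then in all large electorates every strategyproof mechanism, even a randomized one, loses a fixed fraction of the optimal welfare in the worst case. The fraction depends on the constraints and the domain. In the setting of Goyal et al., the criterion becomes an explicit condition on pairs of votes. It holds whenever the voters' sets of substitutes are nested or disjoint, with no agreement on rankings or on the type of interaction. In that setting it also extends dominant-strategy truthfulness from singleton groups to groups of two projects, while a single group of three can limit every strategyproof mechanism to $18/19$ of the optimal welfare.
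\end{abstract}

\section{Introduction}

In participatory budgeting (PB), a city lets its residents decide which projects to fund. The organizer would like to choose the projects that the residents value most, and this requires that they have no reason to misreport. Knapsack voting \cite{goel} achieves both goals when projects have unit cost and utilities are additive.

Utilities are often not additive, and outcomes are often subject to constraints other than the budget. Goyal, Sarmasarkar, and Goel \cite{gsg} address both issues with a mechanism called PB with project interactions (PBPI). Projects are arranged in groups. In each group, a voter approves some projects and states a level at which her utility from them saturates. For unit costs and 1-laminar funding constraints, they show that PBPI is strategyproof if all groups are singletons \cite[Theorem 1]{gsg}. They derive this from their main incentive result \cite[Theorem 3]{gsg}, which says that, without complements, truthful voting is a Nash equilibrium at certain \emph{special} profiles. At such a profile, each group is either treated as independent by everyone, or is split into ranked subgroups so that every voter approves a top segment of one subgroup.

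Small differences of opinion already take a profile outside this class.

\begin{example}\label{eg:sports}
A group consists of a tennis court, a volleyball court, a pool, and a splash pad. One voter wants either of the two courts. A second wants either of the two water facilities. A third wants any two of the four projects. A fourth wants the tennis court and the pool, and values them independently. The third vote forces all four projects into one subgroup, where the first two votes cannot both be top segments.
\end{example}

\begin{example}\label{eg:three}
A group consists of three sites $a,b,c$ for a playground. Some voters want one playground, at $a$ or $b$. Others want one playground, at $a$ or $c$.
\end{example}

These examples behave very differently. Votes like those in Example~\ref{eg:sports} give nobody a reason to lie. Votes like those in Example~\ref{eg:three} can prevent every strategyproof mechanism from maximizing welfare. This paper determines the boundary between the two situations.

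\subsection{Overview of the Model}

We identify a vote with the monotone utility function that it expresses, and we allow an arbitrary family of valid outcomes. A \emph{domain} is the set of votes that may occur. We require only that it contain the plain approval votes for at most two jointly fundable projects. Substitutes, complements, contradictory projects, and minimum and maximum funding constraints all fit into this description. The mechanism of interest, \SWM, returns a valid outcome of maximum social welfare and breaks ties by fixed project priorities.

\subsection{Our Results}

Our main result is a dichotomy (Theorem~\ref{thm:main}). We call a domain \emph{compatible} if the maximal valid outcomes are the bases of a matroid, a swap of two projects changes each utility by $-1$, $0$, or $1$, and the sum of any two utilities is M-concave on those bases. On a compatible domain, \SWM\ is strategyproof. A voter also cannot gain from a report outside the domain, provided that a swap changes the reported utility by at most one. On any other domain there is an $\varepsilon>0$ such that, in all large electorates, no strategyproof mechanism guarantees a $1-\varepsilon$ fraction of the optimal welfare, even with randomization.

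We then apply this to PBPI with unit costs, no complements, and constraints that depend only on how many projects each group receives (Theorem~\ref{thm:pbpi}). Given the matroid condition, the only obstruction is a configuration of two votes and four projects, which we call a \emph{collision}. This strengthens the incentive results of \cite{gsg}, read with priority tie-breaking, as follows.
\begin{itemize}[leftmargin=0.5cm]
\item Truthful voting is a Nash equilibrium at every profile without a collision. This includes all profiles whose sets of substitutes are nested or disjoint, and hence all special profiles. The constraints need only satisfy the matroid condition.
\item Truthful voting is a dominant strategy if the ballot offers a laminar list of sets of substitutes in each group. For groups of at most two projects, no restriction of the ballot is needed.
\item Goyal et al.\ show that a non-laminar labelling admits funding bounds under which PBPI can be manipulated \cite[Theorem 2]{gsg}. Our criterion decides each given system of bounds, and its negative part applies to all mechanisms.
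\end{itemize}
We also give explicit welfare losses for groups of three and for complements (Observation~\ref{obs:loss}). Finally, under 1-laminar constraints, the outcome is computable in polynomial time if the votes of all but one voter are free of collisions (Theorem~\ref{thm:time}).

\subsection{Related Work}

\textbf{On Project Interactions in PB.}
Jain et al.\ \cite{jain} introduced PB with interactions inside groups of projects, and Fairstein et al.\ \cite{fairstein} study proportionality with substitutes. The closest work to ours is \cite{gsg}, whose ballot and utility function we use. We know of no later strengthening of its incentive theorems.

\textbf{On Strategic Voting.}
With suitable tie-breaking, welfare maximization is strategyproof for $\ell_1$ or overlap utilities over a divisible budget \cite{lindner,goel}. Freeman et al.\ \cite{freeman} place this rule in the class of moving-phantom mechanisms, and Schmidt-Kraepelin et al.\ \cite{discrete} adapt that class to integral budgets; see also \cite{cembrano} on welfare in budget aggregation. These $\ell_1$ utilities are separable across projects. For additive approval votes, the positive part of our theorem is a routine exchange argument. Our contribution concerns utilities that are not separable. Peters \cite{peters} shows that strategyproofness conflicts with proportionality in committee elections, and we do not pursue proportionality.

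\textbf{On Funding Constraints.}
Strategyproof voting over restricted sets of outcomes is studied by Barber\`a et al.\ \cite{barbera} and, for committees restricted by a graph, by Yang and Wang \cite{yang}. Matroid constraints also play a central role in the theory of proportionality \cite{masarik,skowron}.

\textbf{On Discrete Concavity.}
M-concave set functions are the valuated matroids of Dress and Wenzel \cite{dress}; see Murota \cite{murotabook,murotasurvey}. They are the fixed-cardinality form of gross substitutes \cite{fujishige}. Related structure yields truthful mechanisms for matching \cite{kojima} and for allocating private goods with matroid rank valuations \cite{babaioff}. Our dichotomy is similar in form to the theorem of Gul and Stacchetti \cite{gul} that gross substitutes are a maximal domain for Walrasian equilibrium. Balkanski and Paes Leme \cite{balkanski} determine when sums preserve gross substitutability, and Lemma~\ref{lem:sums} is a version of their idea on matroid bases. One step of our converse adapts the description of matroid polytopes by their edges, due to Gelfand et al.\ \cite{ggms}.

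\section{Model}

We first describe outcomes and votes, then mechanisms, and then the facts about discrete concavity that we use.

\subsection{Ballot and Utility Functions}

There are $n$ voters, a set $P$ of $m$ projects, and a nonempty family $\F\subseteq 2^P$ of \emph{valid outcomes}. We discard projects that occur in no valid outcome. An outcome is \emph{exhaustive} if it is inclusion-maximal in $\F$, and $\E$ is the family of exhaustive outcomes. We write $X-e+e'$ for $(X\setminus\{e\})\cup\{e'\}$ and $R+ab$ for $R\cup\{a,b\}$. A vector $p\in\mathbb{R}^P$ is identified with the additive function $p(Q)=\sum_{j\in Q}p_j$.

\begin{definition}[Votes and Domains]
A \emph{vote} is a function $u:\F\to\mathbb{R}_{\ge0}$ with $u(Q)\le u(Q')$ whenever $Q\subseteq Q'$. The \emph{basic votes} are the functions $\kappa_A(Q)=|Q\cap A|$, where $|A|\le2$ and $A$ is contained in a valid outcome. They include the zero vote $\kappa_\emptyset$. A \emph{domain} $\D$ is a set of votes that contains all basic votes.
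\end{definition}

In PBPI \cite{gsg}, projects have positive integer costs, valid outcomes cost at most an integer budget $B$, and $P$ is partitioned into groups $z_1,\dots,z_r$. For each group $g$, a voter gives an approval set $s_g\subseteq z_g$ and an integer $f_g\ge0$, with $\sum_g f_g\le B$. Her utility is
\[
u(Q)=\sum_{g=1}^r \min\bigl(f_g,\ \mathrm{cost}(Q\cap s_g)\bigr).
\]
She may also declare $s_g$ \emph{complementary}, in which case term $g$ counts only if $s_g\subseteq Q$. A PBPI vote with no such declaration is a \emph{substitution vote}. In a \emph{contradictory} group, at most one project may be approved and at most one may be funded. If all costs are one, or all groups are singletons, then every basic vote is a substitution vote.

\subsection{Preference Aggregation and Funding Constraints}

Funding constraints give lower and upper bounds on the amount spent on certain labelled sets of projects. A family of sets is \emph{laminar} if any two members are nested or disjoint. We say that the constraints are \emph{1-laminar} if the labelled sets form a laminar family, each is a union of groups, and $\F$ is defined by these bounds, the budget, and the contradictory groups. This combines Assumptions 1 and 2 of \cite{gsg}.

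The social welfare of a profile $(u_1,\dots,u_n)$ is $U=\sum_i w_iu_i$. The weights $w_i>0$ are public and equal one unless stated otherwise. Fix \emph{priorities} $\tau\in\mathbb{R}^P_{>0}$ whose subset sums are all distinct. For example, $\tau_j=2^{-j}$ gives lexicographic tie-breaking. Among the valid outcomes that maximize $U$, the mechanism \SWM\ returns the one that maximizes $\tau$. Since votes are monotone, this outcome is exhaustive.

A \emph{randomized mechanism} on $\D$ maps each profile in $\D^n$ to a lottery over $\F$. It is \emph{strategyproof} if no voter can ever raise her expected utility by reporting another vote in $\D$. It has \emph{ratio} $\alpha$ if its expected welfare is at least $\alpha\max_{Q\in\F}U(Q)$ at every profile.

\subsection{Exchanges and Discrete Concavity}

Two outcomes $X,Y\in\E$ are \emph{neighbours} if $|X\setminus Y|=|Y\setminus X|=1$. We call $\E$ \emph{matroidal} if it is the family of bases of a matroid. That is, for all $X,Y\in\E$ and $e\in X\setminus Y$, there is $e'\in Y\setminus X$ with $X-e+e'\in\E$. All members of $\E$ then have the same size. A function $h:\E\to\mathbb{R}$ is \emph{M-concave} if $e'$ can always be chosen so that $X-e+e'$ and $Y-e'+e$ both lie in $\E$ and
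\[
h(X)+h(Y)\le h(X-e+e')+h(Y-e'+e).
\]
For a function on $\F$, the term refers to its restriction to $\E$. M-concavity is preserved by positive scaling and by adding a constant or an additive function.

A \emph{quartet} $(R;a,b,c,d)$ consists of a set $R\subseteq P$ and four distinct projects outside $R$. It has three \emph{pairings}, $ab|cd$, $ac|bd$, and $ad|bc$, with sums
\begin{align*}
\sigma_1(h)&=h(R+ab)+h(R+cd),\\
\sigma_2(h)&=h(R+ac)+h(R+bd),\\
\sigma_3(h)&=h(R+ad)+h(R+bc).
\end{align*}
A pairing is \emph{live} if both of its sets lie in $\E$. Otherwise its sum is $-\infty$.

\begin{fact}\label{fact}
Let $\E$ be matroidal and let $h:\E\to\mathbb{R}$.
\begin{enumerate}[label=(\alph*)]
\item The function $h$ is M-concave if and only if, on every quartet, the maximum of $\sigma_1(h),\sigma_2(h),\sigma_3(h)$ is attained at least twice.
\item If $h$ is M-concave and $X\in\E$ does not maximize $h$, then $h(Y)>h(X)$ for some neighbour $Y$ of $X$.
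\item The zero function is M-concave. Hence a quartet with a live pairing has at least two.
\end{enumerate}
\end{fact}

Parts (a) and (b) are Theorems 6.4 and 6.26 of \cite{murotabook}; see also \cite[Theorems 3.2 and 3.4]{murotasurvey}. Part (c) is the symmetric exchange property of matroid bases. We often use (a) in the following form: \emph{if two of the three sums of an M-concave function differ, then the third equals the larger of the two.}

\subsection{Limitations of the Model}

Our characterization concerns domains. A single profile drawn from an incompatible domain may still be an equilibrium, for instance when one outcome wins by a wide margin. The positive results use priority tie-breaking and concern deviations by one voter. The negative results need the basic votes to be available, but assume nothing about tie-breaking or anonymity.

\section{Incentives for Strategic Voting}

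We begin with the condition that separates the two sides of the dichotomy. It involves at most two votes at a time.

\begin{definition}[Compatible Domain]
A domain $\D$ is \emph{compatible} if the following hold.
\begin{enumerate}[label=(C\arabic*),leftmargin=1.3cm]
\item The family $\E$ is matroidal.
\item For all $u\in\D$ and all neighbours $X,Y$, we have $u(X)-u(Y)\in\{-1,0,1\}$.
\item For all $u,u'\in\D$, the sum $u+u'$ is M-concave.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let $\F$ be any nonempty family of outcomes and let $\D$ be any domain.
\begin{enumerate}[label=(\roman*)]
\item If $\D$ is compatible, then \SWM\ is strategyproof on $\D$, for any number of voters and any positive weights. Moreover, at a profile in $\D^n$, no voter gains by reporting any vote $v$, in $\D$ or not, such that $|v(X)-v(Y)|\le1$ for all neighbours $X,Y$.
\item If $\D$ is not compatible, then there are $\varepsilon>0$ and $n_0$, depending on $\F$ and $\D$, such that for every $n\ge n_0$ no strategyproof randomized mechanism on $\D$ has ratio $1-\varepsilon$.
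\end{enumerate}
\end{theorem}

We prove part (i) next. Part (ii) is proved in Appendix~\ref{app:converse}. There we turn each violation of compatibility into a contest between two outcomes, in which a bloc of voters can change the winner by overstating its preference.

\subsection{Case with a Compatible Domain}

The first lemma passes from pairs of votes to electorates.

\begin{lemma}\label{lem:sums}
If $\D$ is compatible, then every nonnegative linear combination of votes in $\D$ is M-concave.
\end{lemma}

\begin{proof}
Each $u\in\D$ is M-concave, by (C3) with $u'=0$. Fix a quartet with a live pairing. By Fact~\ref{fact}(a), it suffices to find two pairings that attain the maximum for all $u\in\D$ simultaneously. If exactly two pairings are live, these two do.

Otherwise all three are live. For each $u$, either the three sums are equal, or one is \emph{low} and the other two are equal and larger. If $u$ and $u'$ had different low pairings, the remaining pairing would be the unique maximum for $u+u'$, contrary to (C3). So at most one pairing is ever low, and we take two others.
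\end{proof}

Now let $W$ be the welfare of all voters but one. The remaining voter shifts the comparison between two neighbours by at most one. She can therefore bring about only outcomes in
\[
\mathcal{R}(W)=\{X\in\E:\ W(Y)\le W(X)+1\text{ for every neighbour $Y$ of $X$}\}.
\]
The next lemma is the main step. It shows that the truthful outcome is at least as good for her as every outcome in this set, so we never have to examine individual misreports.

\begin{lemma}\label{lem:best}
Let $\E$ be matroidal, and let $W$, $u$, and $H=W+u$ be M-concave. Suppose that $u(X)-u(Y)\in\{-1,0,1\}$ for all neighbours $X,Y$, and that $H$ has a unique maximizer $Q$ in $\E$. Then $u(Q)\ge u(X)$ for every $X\in\mathcal{R}(W)$.
\end{lemma}

\begin{proof}
Fix $X\in\mathcal{R}(W)$. Among all $Z\in\mathcal{R}(W)$ with $u(Z)\ge u(X)$, choose one that maximizes $H$. It suffices to show that $Z=Q$. Suppose not. By subtracting constants, we may assume that $W(Z)=u(Z)=0$. Then $W\le1$ on all neighbours of $Z$.

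Call a neighbour $Y$ of $Z$ \emph{improving} if $H(Y)>0$. One exists by Fact~\ref{fact}(b). Choose an improving neighbour $Y$ with the largest value of $W$. We have $u(Y)>-W(Y)\ge-1$, and hence $u(Y)\ge0=u(Z)$. By the choice of $Z$, it follows that $Y\notin\mathcal{R}(W)$. So $Y$ has a neighbour $T$ with
\begin{equation}\label{eq:jump}
W(T)>W(Y)+1.
\end{equation}
Since $u(T)\ge u(Y)-1$, we get $H(T)>H(Y)>0$. Thus $T\ne Z$. Also, $T$ is not a neighbour of $Z$, because it would be an improving neighbour with a larger value of $W$ than $Y$. Hence there is a quartet with
\[
Z=R+ab,\qquad Y=R+ac,\qquad T=R+cd.
\]
Each of $R+bd$, $R+ad$, and $R+bc$ is either a neighbour of $Z$ or not in $\E$. By \eqref{eq:jump},
\begin{equation}\label{eq:W}
\sigma_2(W)\le W(Y)+1<W(T)=\sigma_1(W).
\end{equation}
As $W$ is M-concave, $\sigma_3(W)=\sigma_1(W)$. So the third pairing is live, and
\[
W(R+ad)+W(R+bc)>W(Y)+1.
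\]
Each term on the left is at most $1$, so each exceeds $W(Y)$. By the choice of $Y$, neither $R+ad$ nor $R+bc$ is improving. Therefore
\[
\sigma_3(H)\le0<H(T)=\sigma_1(H).
\]
Subtracting $\sigma_3(W)=\sigma_1(W)$ gives $\sigma_3(u)<\sigma_1(u)$. Since $H$ and $u$ are M-concave, these two strict inequalities force $\sigma_2(H)=\sigma_1(H)$ and $\sigma_2(u)=\sigma_1(u)$. All four of these numbers are finite. Subtracting gives $\sigma_2(W)=\sigma_1(W)$, which contradicts \eqref{eq:W}.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(i)]
Let voter $i$ have the true vote $u=u_i$. Let $Q$ and $Q'$ be the outcomes of \SWM\ when she reports $u$ and $v$, respectively. Put
\[
W=\frac1{w_i}\sum_{k\ne i}w_ku_k+\delta\tau .
\]
For small enough $\delta>0$, the outcomes $Q$ and $Q'$ are the unique maximizers of $W+u$ and $W+v$ in $\E$. By Lemma~\ref{lem:sums}, the functions $W$, $u$, and $W+u$ are M-concave. Every neighbour $Y$ of $Q'$ satisfies $W(Y)-W(Q')\le v(Q')-v(Y)\le1$, so $Q'\in\mathcal{R}(W)$. Lemma~\ref{lem:best} gives $u(Q)\ge u(Q')$. By (C2), this covers every report $v\in\D$.
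\end{proof}

\subsection{Case with Substitution Votes in PBPI}

We now express compatibility in terms of the PBPI ballot.

\begin{assumption}\label{ass}
All projects have unit cost, and whether $Q\in\F$ depends only on the numbers $|Q\cap z_1|,\dots,|Q\cap z_r|$.
\end{assumption}

The setting of \cite[Theorem 3]{gsg} satisfies this assumption. It also satisfies (C1), by the following standard fact (cf.\ \cite{frank}), which we prove in Appendix~\ref{app:laminar} for completeness.

\begin{observation}\label{obs:laminar}
With unit costs and 1-laminar constraints, $\E$ is matroidal.
\end{observation}

A pair $(s_g,f_g)$ in a substitution vote is a \emph{cap} if $0<f_g<|s_g|$, and we then call $s_g$ a \emph{set of substitutes}. With unit costs, all other terms of the vote are additive.

\begin{definition}[Collision]\label{def:collision}
Two caps $(S,f)$ and $(S',f')$ \emph{collide} if there is a quartet $(R;a,b,c,d)$, with all three pairings live, such that
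\[
a\in S\cap S',\quad b\in S\setminus S',\quad c\in S'\setminus S,\quad d\notin S\cup S',\quad |R\cap S|=f-1,\quad |R\cap S'|=f'-1.
\]
\end{definition}

In words, two projects remain to be chosen and each cap is one project short of saturation. Project $a$ saturates both caps, $b$ and $c$ saturate one each, and $d$ saturates neither.

\begin{theorem}\label{thm:pbpi}
Under Assumption~\ref{ass}, let $V$ be a set of substitution votes, and let $\D_V$ consist of $V$ and the basic votes. Then $\D_V$ is compatible if and only if $\E$ is matroidal and no two caps occurring in $V$ collide. Consequently:
\begin{enumerate}[label=(\roman*)]
\item If this condition holds, then at every profile of votes from $\D_V$, truthful voting is a Nash equilibrium of \SWM\ when each voter may deviate to any substitution vote.
\item If it fails, then the conclusion of Theorem~\ref{thm:main}(ii) holds on every domain that contains $V$.
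\end{enumerate}
\end{theorem}

\begin{proof}
Adding one project to a set raises a substitution utility by $0$ or $1$. So every substitution vote satisfies (C2). Also, a domain that contains an incompatible domain is incompatible. Hence (i) and (ii) follow from the equivalence and Theorem~\ref{thm:main}. It remains to show that, for matroidal $\E$, condition (C3) holds exactly when there is no collision.

Fix a quartet. The formula for a substitution utility makes sense on all subsets of $P$, so we can compute \emph{nominal} sums for all three pairings, live or not. An additive term contributes equally to them. Consider a cap $(S,f)$, and put $\phi(x)=\min(f,x)$ and $\rho=|R\cap S|$. If $S$ contains $0$, $1$, $3$, or $4$ of the projects $a,b,c,d$, the cap again contributes equally. If $S$ contains exactly two, it contributes $\phi(\rho)+\phi(\rho+2)$ to the pairing that keeps these two together, and $2\phi(\rho+1)$ to each of the others. The first number is smaller by one if $\rho=f-1$, and in that case we say that the cap \emph{lowers} this pairing. For other $\rho$, the two numbers are equal. Thus, for a sum of votes, the nominal sum of a pairing is a common constant minus the number of caps that lower it.

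Suppose first that there is no collision. Let $u,u'\in\D_V$, and consider a quartet with a live pairing. By Fact~\ref{fact}(c), it has at least two. If no cap of $u$ or $u'$ lowers a pairing, the live pairings tie. Otherwise some cap $(S,f)$ lowers a pairing, say $ab|cd$ with $a,b\in S$. The projects $a$ and $b$ lie in one group, so interchanging them preserves $\E$ by Assumption~\ref{ass}. This interchange swaps the pairings $ac|bd$ and $ad|bc$. At least one of these is live, so both are.

If another cap lowered a different pairing, the same argument would show that all three pairings are live. The two caps would meet $\{a,b,c,d\}$ in two-element sets from different pairings, and such sets share exactly one project. After renaming the projects, this is a collision. Hence only $ab|cd$ is lowered, and the other two pairings attain the maximum. By Fact~\ref{fact}(a), $u+u'$ is M-concave.

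Conversely, suppose that a cap $(S,f)$ of $u\in V$ collides with a cap $(S',f')$ of $u'\in V$, and take the quartet of Definition~\ref{def:collision}. The sets $S$ and $S'$ intersect, so they lie in one group, which contains $a,b,c$. All other caps of $u$ and $u'$ belong to other groups. They contain at most one of the four projects and lower nothing. So for $u+u'$, the pairings $ab|cd$ and $ac|bd$ are lowered and the live pairing $ad|bc$ is the unique maximum. Thus (C3) fails.
\end{proof}

\begin{corollary}\label{cor:laminar}
Suppose that Assumption~\ref{ass} holds, $\E$ is matroidal, and only substitution votes are allowed.
\begin{enumerate}[label=(\alph*)]
\item If the sets of substitutes in the true profile form a laminar family, then truthful voting is a Nash equilibrium of \SWM.
\item If sets of substitutes must be chosen from a fixed laminar list in each group, then \SWM\ is strategyproof on the resulting domain. Saturation levels and independent approvals remain unrestricted.
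\item If every non-contradictory group has at most two projects, then \SWM\ is strategyproof.
\end{enumerate}
\end{corollary}

\begin{proof}
The sets of two colliding caps are neither nested nor disjoint. So (a) and (b) follow from Theorem~\ref{thm:pbpi}. A set of substitutes has at least two projects. In (c) it must therefore be a whole group, and (b) applies.
\end{proof}

The next corollary shows that the restrictions on group size, complements, and costs cannot simply be dropped. The observation after it quantifies the loss in two cases. Both are proved in Appendix~\ref{app:limits}.

\begin{corollary}\label{cor:limits}
In (a) and (b), let costs be one, let the budget be the only constraint, and let $2\le B\le m-2$.
\begin{enumerate}[label=(\alph*)]
\item The domain of all substitution votes is compatible if and only if every group has at most two projects.
\item A domain is incompatible if it contains a vote that funds exactly one group and declares there a complementary set $s$ with $2\le|s|\le B$.
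\item With singleton groups, integer costs, and arbitrary constraints, the domain of all PBPI votes is compatible if and only if $\E$ is matroidal and every project that lies in some but not all exhaustive outcomes has cost one.
\end{enumerate}
\end{corollary}

\begin{observation}\label{obs:loss}
Let costs be one and let the budget be the only constraint.
\begin{enumerate}[label=(\alph*)]
\item With groups $\{a,b,c\}$ and $\{d\}$, $B=2$, and $n\ge11$, no strategyproof randomized mechanism on the substitution votes has ratio above $18/19$.
\item With $r$ groups of $B$ projects each and $n\ge r$, no strategyproof randomized mechanism on all PBPI votes has ratio above $1/B+1/r$.
\end{enumerate}
\end{observation}

\subsubsection{Implications of the results.}
At a special profile in the sense of \cite[Definition 4]{gsg}, every set of substitutes is a top segment of a subgroup. Top segments of one subgroup are nested, and different subgroups are disjoint. By Observation~\ref{obs:laminar}, Corollary~\ref{cor:laminar}(a) therefore contains \cite[Theorem 3]{gsg}, and Corollary~\ref{cor:laminar}(c) contains \cite[Theorem 1]{gsg}. Part (a) also covers Example~\ref{eg:sports}, where the fourth voter has no cap.

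Theorem~\ref{thm:pbpi} goes beyond laminar profiles. For instance, the caps $(\{a,a',b\},1)$ and $(\{a,a',c\},2)$ never collide. A collision would require $R$ to avoid the first set and meet the second. Then $c\in R$, and no project outside $R$ would lie in the second set alone.

The constraints need not be laminar either. Suppose that the budget consists of several funds of integer size, each usable for its own list of groups. Let an outcome be valid if its unit-cost projects can be assigned to eligible funds without overdrawing any. The valid outcomes are the independent sets of a transversal matroid \cite{edmonds}, so Corollary~\ref{cor:laminar} applies however the lists overlap.

\section{Computational Complexity of Preference Aggregation}

Welfare maximization is NP-hard for general substitution votes \cite{gsg}. For special profiles with one deviating vote, Goyal et al.\ use a greedy algorithm that repeatedly adds a project of largest marginal welfare \cite[Lemma 1]{gsg}. We have not relied on that lemma, because it is sensitive to ties.

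\begin{example}
Take one group $\{a,b,c\}$ with $B=2$. Four voters each allocate one unit and approve $\{a,b\}$, $\{a\}$, $\{c\}$, and $\{b,c\}$. The first three votes form a special profile. Each project alone has welfare $2$. If the tie is resolved in favour of $b$, the greedy algorithm ends with welfare $3$, whereas $\{a,c\}$ has welfare $4$.
\end{example}

A different algorithm handles one deviating vote on our whole class of profiles.

\begin{theorem}\label{thm:time}
Consider unit costs, 1-laminar constraints, substitution votes, and priorities $\tau_j=2^{-j}$. If the caps of all voters other than a given voter $i$ are free of collisions, then the outcome of \SWM\ can be computed in polynomial time.
\end{theorem}

\begin{proof}
Welfare is an integer and $0\le\tau(Q)<1$. So the outcome is the maximizer in $\E$ of $W+u_i$, where $W=\sum_{k\ne i}u_k+\tau$. The function $W$ is M-concave by Observation~\ref{obs:laminar}, Theorem~\ref{thm:pbpi}, and Lemma~\ref{lem:sums}. So is $u_i$, because its caps lie in different groups and cannot collide.

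The valuated matroid intersection algorithm \cite{murotaalg} maximizes the sum of two M-concave set functions in polynomial time, given value oracles and a set in the domain of each. A dynamic program over the laminar family of constraints finds a valid outcome of maximum size: for each member, from the leaves upwards, it records which numbers of projects can be funded inside that member. A set lies in $\E$ exactly when it is valid and has this maximum size. This supplies the starting set and both oracles.
\end{proof}

\section{Conclusions}

On every domain of monotone votes that contains the basic votes, either welfare maximization with priority tie-breaking is strategyproof, or strategyproofness costs a fixed fraction of the welfare in large electorates. For PBPI with unit costs, 1-laminar constraints, and no complements, the first case holds exactly when no two caps collide. An organizer can ensure this by offering a hierarchy of sets of substitutes on the ballot.

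We have not determined the best strategyproof ratio on incompatible domains. With complements, Observation~\ref{obs:loss} shows that it can be arbitrarily small. Whether a constant ratio is achievable for arbitrary substitution votes with unit costs remains open.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:converse}

Call two distinct outcomes $X,Y\in\E$ a \emph{runoff} if, for some $u,u'\in\D$ and $p\in\mathbb{R}^P_{>0}$, the set of maximizers of $u+u'+p$ in $\E$ is exactly $\{X,Y\}$. The choice $u=u'=0$ is allowed. Since votes are monotone and $p$ is positive, $X$ and $Y$ are then also the only maximizers in $\F$.

\begin{lemma}\label{lem:runoff}
If there are a runoff $X,Y$ and votes $v,v'\in\D$ with
\[
0<v(X)-v(Y)<v'(X)-v'(Y),
\]
then the conclusion of Theorem~\ref{thm:main}(ii) holds.
\end{lemma}

\begin{proof}
Let $u,u',p$ witness the runoff. Pick $y\in Y\setminus X$, which exists because $Y$ is exhaustive. Pick $\theta$ strictly between $v(X)-v(Y)$ and $v'(X)-v'(Y)$, and put
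\[
G=N(u+u'+p)+\theta\kappa_{\{y\}}.
\]
For a large integer $N$, the unique maximizer of $G+v$ in $\F$ is $Y$, and the unique maximizer of $G+v'$ is $X$. These are finitely many strict inequalities, so they persist when $p$ and $\theta$ are replaced by nearby positive rationals. Since $p=\sum_jp_j\kappa_{\{j\}}$, there is then a positive integer $k$ such that $kG$ is the sum of a finite list $\Phi$ of votes from $\D$.

Let $n_0=|\Phi|+k$, $n\ge n_0$, and $t=\lfloor n/n_0\rfloor$. The profile $V_0$ consists of $t$ copies of $\Phi$, a bloc of $tk$ voters with vote $v$, and zero votes for all remaining voters. Obtain $V_j$ by changing the first $j$ votes of the bloc to $v'$. The welfare is $tk(G+v)$ at $V_0$ and $tk(G+v')$ at $V_{tk}$. Both optima are positive. So there is $\gamma>0$, independent of $n$, such that at either profile every non-optimal outcome has at most $1-\gamma$ times the optimal welfare.

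Take a strategyproof mechanism with ratio $1-\varepsilon$. It returns $Y$ at $V_0$, and $X$ at $V_{tk}$, each with probability at least $1-\varepsilon/\gamma$. Let $x_j$ be the expected value of $v$ under its lottery at $V_j$. At $V_j$, voter $j+1$ of the bloc has the vote $v$ and can produce $V_{j+1}$ by reporting $v'$. Hence $x_j\ge x_{j+1}$. With $M=\max_{Q\in\F}v(Q)>0$, we obtain
\[
v(Y)+M\varepsilon/\gamma\ \ge\ x_0\ \ge\ x_{tk}\ \ge\ v(X)-M\varepsilon/\gamma .
\]
This is impossible for $\varepsilon<\gamma\,(v(X)-v(Y))/(2M)$.
\end{proof}

To prove the theorem, assume that no runoff and votes as in Lemma~\ref{lem:runoff} exist. We show that $\D$ is compatible.

If a runoff $X,Y$ had two projects $a,b\in X\setminus Y$, the lemma would apply with $v=\kappa_{\{a\}}$ and $v'=\kappa_{\{a,b\}}$. The same holds with $X$ and $Y$ interchanged. Neither set contains the other, so
\begin{equation}\label{eq:runoff}
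\text{every runoff is a pair of neighbours.}
\end{equation}

\noindent\textbf{Condition (C1).}
Let $\chi_X$ be the indicator vector of $X$, and consider the pointed polyhedron
\[
\Pi=\mathrm{conv}\{\chi_X:X\in\E\}-\mathbb{R}^P_{\ge0}.
\]
Every vertex of $\Pi$ has the form $\chi_X$ with $X\in\E$. Conversely, each such point is a vertex. Indeed, no other member of $\E$ contains $X$, so $\chi_X$ uniquely maximizes the weight vector that is $1$ on $X$ and $1/(m+1)$ elsewhere.

A bounded edge of $\Pi$ is the set of maximizers of some weight vector. This vector is strictly positive, since otherwise its set of maximizers would be empty or unbounded. So the two ends of the edge form a runoff, and they are neighbours by \eqref{eq:runoff}. An unbounded edge has a nonpositive direction.

A polyhedron lies in the cone spanned at any vertex by the edges leaving that vertex. Hence, for $X,Y\in\E$,
\[
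\chi_Y-\chi_X=\sum_k\lambda_k\bigl(\chi_{\{e'_k\}}-\chi_{\{e_k\}}\bigr)-q,
\]
where $\lambda_k>0$, $q\ge0$, $e_k\in X$, $e'_k\notin X$, and $X-e_k+e'_k\in\E$. Summing coordinates gives $|Y|=|X|-\sum_jq_j\le|X|$. By symmetry $|Y|=|X|$, so $q=0$. Now let $e\in X\setminus Y$. Coordinate $e$ of the left side is negative, so $e=e_k$ for some $k$. Coordinate $e'_k$ of the right side is positive, so $e'_k\in Y\setminus X$. Thus $\E$ is matroidal.

\medskip\noindent\textbf{Condition (C2).}
Let $X,Y$ be neighbours. Let $p$ be $3$ on $X\cap Y$, $2$ on the two projects in which $X$ and $Y$ differ, and $1$ elsewhere. All members of $\E$ have the same size, so $p$ shows that $X,Y$ is a runoff. Let $u\in\D$, and name the outcomes so that $\Delta=u(X)-u(Y)\ge0$. Write $X\setminus Y=\{e\}$. If $0<\Delta<1$, Lemma~\ref{lem:runoff} applies with $(v,v')=(u,\kappa_{\{e\}})$. If $\Delta>1$, it applies with $(v,v')=(\kappa_{\{e\}},u)$. Hence $\Delta\in\{0,1\}$.

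\medskip\noindent\textbf{Condition (C3).}
Suppose that $h=u+u'$ is not M-concave for some $u,u'\in\D$. By Fact~\ref{fact}(a), there is a quartet on which $\sigma_1(h)>\max(\sigma_2(h),\sigma_3(h))$. Put $X=R+ab$ and $Y=R+cd$; both lie in $\E$. If any of the other four sets of the quartet is not in $\E$, give it an artificial finite value of $h$, low enough that the strict inequality persists.

The three linear forms
\[
p_a+p_b-p_c-p_d,\qquad p_a-p_b+p_c-p_d,\qquad p_a-p_b-p_c+p_d
\]
are linearly independent. So we can choose $p_a,p_b,p_c,p_d$ such that, after adding these weights to $h$, the two sets of each pairing have equal value. All three sums change by the same amount. Hence $X$ and $Y$ now tie and strictly beat the other four sets.

Extend $p$ by $K$ on $R$ and by $-K$ on all remaining projects. Every member of $\E$ has size $|R|+2$. So any member other than the six sets either misses a project of $R$ or contains a project of weight $-K$. For large $K$, the maximizers of $h+p$ in $\E$ are therefore exactly $X$ and $Y$. Adding the same large constant to every coordinate makes $p$ positive without changing the maximizers in $\E$. Thus $X,Y$ is a runoff with $|X\setminus Y|=2$, contrary to \eqref{eq:runoff}. \qed

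\subsection{Proof of Observation~\ref{obs:laminar}}\label{app:laminar}

\begin{proof}
The labelled sets, the contradictory groups, $P$, and the singletons form a laminar family $\mathcal{L}$. A set $Q$ is valid exactly when $|Q\cap S|$ lies in a prescribed interval for each $S\in\mathcal{L}$. Each member with more than one project is partitioned by its \emph{children}, the maximal members properly contained in it.

Let $X\in\F$, $Y\in\E$, and $e\in X\setminus Y$. We claim that $X-e+e'\in\F$ for some $e'\in Y\setminus X$. Put $\Delta(S)=|X\cap S|-|Y\cap S|$. Since $Y\cup\{e\}$ violates an upper bound that $X$ satisfies, some member containing $e$ has $\Delta\le0$. Let $T$ be the smallest such member. Then $T\ne\{e\}$, and the child of $T$ containing $e$ has $\Delta>0$. So another child has $\Delta<0$. Descending from it through children with $\Delta<0$, we reach a singleton $\{e'\}$ with $e'\in Y\setminus X$.

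Every member containing $e$ but not $e'$ has $\Delta>0$, by the choice of $T$. Every member containing $e'$ but not $e$ lies on the descent and has $\Delta<0$. So each count of $X-e+e'$ lies between the corresponding counts of $X$ and $Y$. This proves the claim.

Given $Y\in\E$, choose a valid $X$ of maximum size, and subject to that with $|X\setminus Y|$ minimum. The claim forces $X\subseteq Y$. Hence $\E$ consists exactly of the valid outcomes of maximum size, and the claim gives the exchange property for $\E$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:limits} and Observation~\ref{obs:loss}}\label{app:limits}

\begin{proof}[of Corollary~\ref{cor:limits}]
In (a) and (b), $\E$ consists of all sets of size $B$.

(a) With groups of at most two projects, no caps collide. If a group contains three projects $a,b,c$, take any fourth project $d$ and any set $R$ of $B-2$ further projects. This quartet shows that $(\{a,b\},1)$ and $(\{a,c\},1)$ collide. In both cases, apply Theorem~\ref{thm:pbpi}.

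(b) Choose $X\supseteq s$ of size $B$, distinct $a,b\in s$, and distinct $c,d\notin X$. Put $R=X\setminus\{a,b\}$. On this quartet the vote has $\sigma_1>0$ and $\sigma_2=\sigma_3=0$, so (C3) fails.

(c) All votes are additive, so (C1) implies (C3). Assume (C1). Neighbours differ only in projects that lie in some but not all exhaustive outcomes. If all such projects have cost one, every vote values each of them at $0$ or $1$, and (C2) holds. Conversely, let $j$ be such a project. The exchange property gives neighbours $X,Y$ with $j\in X\setminus Y$. The vote that approves only $j$ and allocates $\mathrm{cost}(j)\le B$ to it differs by $\mathrm{cost}(j)$ between $X$ and $Y$. So (C2) forces $\mathrm{cost}(j)=1$.
\end{proof}

\begin{proof}[of Observation~\ref{obs:loss}]
Voters who are not mentioned cast the zero vote.

(a) Three voters have only the cap $(\{a,b\},1)$, three have only the cap $(\{a,c\},1)$, three have the vote $\kappa_{\{d\}}$, and two have the vote $\kappa_{\{b\}}$. In a second profile, the last two voters have the vote $\kappa_{\{b,c\}}$ instead. The welfare of the exhaustive outcomes is as follows.
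\[
\begin{array}{l|cccccc}
 & \ ab\ & \ ac\ & \ ad\ & \ bc\ & \ bd\ & \ cd\ \\ \hline
\text{first profile} & 8&6&9&8&8&6\\
\text{second profile}\ & 8&8&9&10&8&8
\end{array}
\]
Let $x$ and $x'$ be the probabilities that $b$ is funded at the two profiles. Changing the two votes one at a time, strategyproofness gives $x\ge x'$. The first profile bounds the ratio by $1-x/9$. The second bounds it by $1-(1-x')/10\le1-(1-x)/10$. If $x\ge9/19$, the first bound is at most $18/19$. Otherwise the second is.

(b) For each group $g$, one voter declares $z_g$ complementary and allocates one unit to it. A valid outcome contains at most one whole group. So some $z_g$ is fully funded with probability at most $1/r$. By strategyproofness, this remains true when its voter allocates $B$ units instead. At that profile the optimal welfare is $B$, while the expected welfare is at most $B/r+1$.
\end{proof}

\end{document}
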